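# A Factor 4 + ε for Markov Random Fields with Convex Deviation and Symmetric Concave Separation Costs, and the Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov random field problem with ordered labels, each node of a graph receives a value in $\{0,\dots,U\}$. The cost is a sum of *deviation* functions of the values and *separation* functions of the differences between neighbors. Hochbaum [2001] solved the case of convex deviation and linear separation, and asked about approximating the NP-hard cases in which the separation is not convex.

We treat nonnegative convex deviation functions, or unimodal ones with a known minimizer. The separation functions are arbitrary nondecreasing concave functions that vanish at zero, and they may differ from arc to arc. For symmetric separation we give a randomized $(4+\epsilon)$-approximation. If the penalties for the two directions of a difference are within a factor $\beta$ of each other, the ratio is $2+2\beta+\epsilon$. With no symmetry assumption it is $O(\log\log U)$. The expected running time is polynomial in the size of the graph, $1/\epsilon$ and $\log U$.

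Assuming the Unique Games Conjecture, it is NP-hard to achieve a ratio below $1+\beta$ when $U$ is unrestricted, or below $c\log\log U$, for a constant $c>0$, when $\beta$ is unrestricted. The corresponding integrality gaps are unconditional.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.1.6 [**Numerical Analysis**]: Optimization; I.4.6 [**Image Processing and Computer Vision**]: Segmentation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, concave penalties, metric labeling, randomized rounding

## 1. *Introduction*

Restoring a noisy image involves two competing aims: each pixel should stay near its observed color, and neighboring pixels should agree. A convex penalty for disagreement makes the problem tractable, but it never prefers one sharp boundary to a gradual slope. A concave penalty can express that preference, and it makes the problem NP-hard. We study how well the problem can then be approximated.

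We use the formulation of Hochbaum [2001]. Let $(V,A)$ be a directed graph with $n$ nodes and $m$ arcs that contains the reverse of each of its arcs. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Given integer bounds $0\le \ell_i\le u_i\le U$, the image segmentation problem is

$$
\begin{array}{lll}
\text{(IS)}&\text{Min}& P(x)=\displaystyle\sum_{i\in V}G_i(x_i)+\sum_{(i,j)\in A}F_{ij}\big((x_i-x_j)^+\big)\\[2mm]
&\text{subject to}& \ell_i\le x_i\le u_i,\quad x_i\text{ integer},\quad i\in V.
\end{array}
$$

We denote the two sums by $\mathrm{Dev}(x)$ and $\mathrm{Sep}(x)$, and the optimal value by OPT. Two assumptions hold throughout.

- Each $G_i$ is nonnegative and *unimodal*: it is nonincreasing up to some label $g_i$ and nondecreasing from there on. Convex functions are unimodal. We set $G_i=\infty$ outside $[\ell_i,u_i]$.
- Each $F_{ij}$ is nondecreasing and concave on the nonnegative integers, with $F_{ij}(0)=0$.

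An instance is *$\beta$-balanced*, for $\beta\ge1$, if $F_{ij}\le\beta F_{ji}$ on every arc. It is *symmetric* if this holds with $\beta=1$.

The following problems are special cases.

(1) *Linear separation.* With convex deviation this is the problem solved by Hochbaum [2001]. A steep $F_{ij}$ together with $F_{ji}=0$ expresses the order constraint $x_i\le x_j$.

(2) *The Potts model.* The separation functions are symmetric *δ-functions*, that is, multiples of $\mathbf 1[z>0]$. This case contains the multiway cut problem.

(3) *Edge-preserving restoration.* Typical separation functions are $\min\{z,M\}$, $\log(1+z/M)$, $z/(z+M)$, and $z^p$ for $0<p<1$. Both the shape and the scale may vary across the image.

(4) *Regression with unreliable order constraints.* A δ-function $F_{ij}$ with $F_{ji}=0$ charges a fixed price for violating $x_i\le x_j$. If $k$ nodes have fixed labels and all other nodes are free, this is the linear cut problem of Erbacher et al. [2014].

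1.1. EARLIER RESULTS. Hochbaum [2001] solves case (1) by a parametric minimum cut, in time $O(mn\log(n^2/m)+n\log U)$. That paper identifies nonconvex separation as the main case for applications and observes that the approximation algorithms then known for it are pseudopolynomial. It closes by asking whether its formulation leads to other approximation results.

Most known guarantees concern *metric labeling*, in which the separation functions are multiples of one common metric and the deviation functions are arbitrary. Kleinberg and Tardos [2002] obtain ratio 2 for the Potts model. Their algorithm for general metrics, combined with the tree embedding of Fakcharoenphol et al. [2004], has ratio $O(\log U)$. For $\min\{z,M\}$, Gupta and Tardos [2000] obtain 4, and Chekuri et al. [2004] obtain $2+\sqrt2$ with the linear program used below. For $z^p$, the couplings of Li and Anantharam [2019] round that program within a factor $O(1/(1-p))$. The guarantee for the expansion moves of Boykov et al. [2001] is $2F(U)/F(1)$.

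We know of no published constant ratio that covers all symmetric concave functions, even when the deviation is convex. For one-sided δ-functions, the published ratio for linear cut is $O(\log k)$; see Erbacher et al. [2014] and the equivalent triangle-cast problem in Chekuri and Madan [2017].

On the negative side, Manokaran et al. [2008] and Ene et al. [2013] convert integrality gaps into hardness under the Unique Games Conjecture of Khot [2002]. A proof of that conjecture has been announced [OpenAI 2026]. We keep it as an explicit hypothesis.

1.2. NEW RESULTS. "Polynomial time" below means an expected number of operations that is polynomial in $n$, $m$, $1/\epsilon$ and $\log U$, in the model of Section 2. Let $0<\epsilon\le1$. The main result is the following.

THEOREM 1.1. *For $\beta$-balanced instances with unimodal deviation and concave separation, a randomized polynomial-time algorithm finds a feasible $X$ with*

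$$\mathbb E\,P(X)\le(2+2\beta+\epsilon)\,\mathrm{OPT}.$$

*In particular, the ratio for symmetric instances is $4+\epsilon$. If the deviation functions are convex, the algorithm achieves*

$$\mathbb E\,P(X)\le \mathrm{Dev}(x)+(2+2\beta)\,\mathrm{Sep}(x)+\epsilon\,\mathrm{OPT}\qquad\text{for every feasible }x.$$

THEOREM 1.2. *For all instances with unimodal deviation and concave separation, a randomized polynomial-time algorithm has expected ratio at most $8\lceil\log_2(2+2\ln U)\rceil+\epsilon$.*

THEOREM 1.3. *The relaxation* (LP) *of Section 2 has the following integrality gaps on instances with convex deviation.*

(a) *For every rational $\beta\ge1$ and every $\epsilon>0$, the gap exceeds $1+\beta-\epsilon$ for some $U$, with $\beta$-balanced δ-functions as separation.*

(b) *For an absolute constant $c>0$ and all large $U$, the gap exceeds $c\log\log U$, with sums of symmetric δ-functions and one-sided linear functions as separation.*

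*Assuming the Unique Games Conjecture, approximation within these ratios is NP-hard for the respective classes, with $U$ fixed.*

Under the conjecture, then, Theorem 1.1 is within a factor 2 of the best ratio that depends only on $\beta$. Theorem 1.2 is within a constant factor of the best ratio that depends only on $U$.

The algorithms round a fractional solution that assigns a distribution of labels to each node. A concave function is the lower envelope of its supporting lines. It therefore suffices to find one rounding rule that is good for δ-functions and for linear functions at the same time. The standard rule for either fails on the other (Section 3.2).

Unimodality allows a node to receive a label outside the support of its distribution, and the main rule uses this freedom. Its output is distributed as a *uniformly random point between two independent samples*. The outputs of different nodes are coupled through a random binary search tree.

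Several tools come from earlier work. Rounding down a random tree follows Kleinberg and Tardos [2002], and the reduction to small shifts of mass follows Călinescu et al. [2000]. The exponential thresholds of Section 5 adapt region growing [Garg et al. 1996] and the sparse vector technique (see Dwork and Roth [2014]). Section 7.1 combines the Kleinberg–Tardos gap example with a Ramsey argument of the kind used by Alon et al. [2019].

## 2. *The Complexity Model and a Relaxation of Polynomial Size*

The functions take rational values and are given by oracles. An evaluation, an arithmetic operation, a comparison and a random bit each cost one unit. The labels $g_i$ are part of the input; for convex $G_i$ they can be found by binary search. Continuous random variables are only compared with rational numbers, so their digits can be generated on demand.

For adjacent nodes $i,j$ put

$$d_{ij}(y,z)=F_{ij}\big((y-z)^+\big)+F_{ji}\big((z-y)^+\big).$$

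Since the separation functions are nondecreasing and subadditive, $d_{ij}$ satisfies the directed triangle inequality. The relaxation of Chekuri et al. [2004] is

$$
\begin{array}{lll}
\text{(LP)}&\text{Min}&\displaystyle\sum_i\sum_y G_i(y)\mu_i(y)+\sum_{\{i,j\}}\sum_{y,z}d_{ij}(y,z)\pi_{ij}(y,z)\\[2mm]
&\text{subject to}&\mu_i\text{ is a probability distribution on }\{\ell_i,\dots,u_i\},\\
&&\pi_{ij}\ge0\text{ has marginals }\mu_i\text{ and }\mu_j .
\end{array}
$$

We call its two sums $\mathrm{Dev}(\mu)$ and $\mathrm{Sep}(\pi)$. The program has pseudopolynomial size, but few labels are needed.

LEMMA 2.1. *In polynomial time one can either solve* (IS) *exactly, or find a feasible $x^0$ and a set $\Lambda$ of $O(n^2(n+m)/\epsilon)$ labels with the following property. For every feasible $x$ with $P(x)\le P(x^0)$, there is a solution of* (LP) *supported on $\Lambda$ such that*

$$\mathrm{Dev}(\mu)\le\mathrm{Dev}(x)+\tfrac{\epsilon}{4}\mathrm{OPT},\qquad \mathrm{Sep}(\pi)\le\mathrm{Sep}(x).$$

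PROOF. Let $B$ be the least number for which some feasible $x^0$ has all $n+m$ terms of its cost at most $B$. For a trial value of $B$, binary searches turn this requirement into integer bounds on the variables and on their differences. A shortest path computation tests those bounds. The number $B$ occurs in one of $2n+m$ monotone lists of function values, so a binary search in each list finds $B$ and $x^0$. We have $B\le\mathrm{OPT}$ and $P(x^0)\le(n+m)B$. If $B=0$, then $x^0$ is optimal.

Otherwise let $\tau=\epsilon B/(4n)$. Let $\Lambda$ consist of $0$, $U$, and the endpoints of the nonempty intervals $\{y:G_i(y)\le k\tau\}$, for $i\in V$ and $0\le k\le\lceil(n+m)B/\tau\rceil$.

Choose $\theta$ uniformly in $(0,1]$ and define a map that fixes $\Lambda$ as follows. A label $z$ between consecutive elements $a<a'$ of $\Lambda$ goes to $a'$ if $z-a\ge\theta(a'-a)$, and to $a$ otherwise. This map is nondecreasing, and the expected image of $z$ is $z$. Let $\tilde x$ be the image of $x$.

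An interval with endpoints in $\Lambda$ is mapped into itself. Hence $\tilde x$ is feasible and $G_i(\tilde x_i)\le G_i(x_i)+\tau$. If $x_i\le x_j$, then $\tilde x_i\le\tilde x_j$. If $x_i>x_j$, then $\tilde x_i-\tilde x_j$ is nonnegative with mean $x_i-x_j$. Jensen's inequality therefore gives $\mathbb E\,\mathrm{Sep}(\tilde x)\le\mathrm{Sep}(x)$. The marginals of $\tilde x$ form the required solution. □

## 3. *A Reduction to Small Shifts—The Stability Lemma*

3.1. STABLE RULES. A *rounding rule* is a random map $X$ from distributions on $\{0,\dots,U\}$ to labels. The same random choices are used for all distributions, and node $i$ receives $X_i=X(\mu_i)$. We require continuity: $\Pr[X(\nu)\ne X(\mu)]\to0$ as $\nu\to\mu$.

Let $\mu$ have full support. An *upward shift* forms $\nu$ from $\mu$ by moving a small mass $\xi$ from a label $y$ to a label $y'>y$. Put $\Delta=X(\nu)-X(\mu)$. The rule is *$(a,b)$-stable* if every upward shift satisfies

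$$\Pr[\Delta\ne0]\le a\xi+O(\xi^2),\qquad \Pr[\Delta<0]\le b\xi+O(\xi^2),\tag{1}$$

and every upward shift with $y'=y+1$ satisfies

$$\mathbb E|\Delta|\le a\xi+O(\xi^2),\qquad \mathbb E\,\Delta^-\le b\xi+O(\xi^2).\tag{2}$$

The hidden constants may depend on $U$ and on a positive lower bound for the masses of $\mu$.

LEMMA 3.1. *Apply an $(a,b)$-stable rule to a solution of* (LP). *If the instance is $\beta$-balanced, then*

$$\mathbb E\,\mathrm{Sep}(X)\le\big(a+(\beta-1)b\big)\,\mathrm{Sep}(\pi).$$

*If $b=0$, then $\mathbb E\,\mathrm{Sep}(X)\le a\,\mathrm{Sep}(\pi)$ for every instance.*

PROOF. Let $\alpha$ be the claimed factor. Fix adjacent nodes $i,j$, and write $d=d_{ij}$ and $F=F_{ji}$.

Consider an upward shift over distance $k=y'-y$. It is a succession of $k$ shifts over distance 1. By (2),

$$\mathbb E|\Delta|\le ak\xi+O(\xi^2),\qquad\mathbb E\,\Delta^-\le bk\xi+O(\xi^2).$$

A supporting line of $F$ at $k$ gives numbers $p,s\ge0$ with $p+sk=F(k)$ and $F(z)\le p\,\mathbf 1[z>0]+sz$ for all $z\geq 0$. Together with (1), this yields

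$$\mathbb E\,F(|\Delta|)\le a\xi F(k)+O(\xi^2),\qquad \mathbb E\,F(\Delta^-)\le b\xi F(k)+O(\xi^2).$$

In a balanced instance, $d(X(\mu),X(\nu))\le F(|\Delta|)+(\beta-1)F(\Delta^-)$. If instead $b=0$, the event $\Delta<0$ contributes only $O(\xi^2)$ to the expected value of $d$. In both cases

$$\mathbb E\,d(X(\mu),X(\nu))\le\alpha\,\xi\,d(y,y')+O(\xi^2).\tag{3}$$

Exchanging $\mu$ with $\nu$ and $F_{ij}$ with $F_{ji}$ proves (3) for downward shifts as well.

Now mix each of $\mu_i$ and $\mu_j$ with the uniform distribution, giving the latter weight $\rho>0$. Transform the first mixture into the second by moving mass $(1-\rho)\pi_{ij}(y,z)$ from $y$ to $z$ for each pair $y\ne z$, in $N$ equal installments. All intermediate masses are at least $\rho/(U+1)$.

Sum (3) over these shifts and use the triangle inequality. The error terms total $O(1/N)$. Letting $N\to\infty$ and then $\rho\to0$ gives

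$$\mathbb E\,d(X_i,X_j)\le\alpha\sum_{y,z}d(y,z)\pi_{ij}(y,z).\qquad\square$$

3.2. AN EXAMPLE. The rule that gives all nodes the same random quantile is exact for linear separation. But let $\mu$ be uniform on $\{0,\dots,k-1\}$ and $\nu$ uniform on $\{1,\dots,k\}$. Their fractional Potts cost is $1/k$, while their quantiles always differ.

The Kleinberg–Tardos rule loses only a factor 2 for Potts separation. But let $\mu$ and $\nu$ be uniform on the even and on the odd labels below $2k$. Their fractional linear cost is 1. The supports are disjoint, so that rule labels the two nodes independently, at expected distance $\Omega(k)$.

3.3. THE RANDOM THRESHOLD TREE. Call the half-integers $\frac12,\frac32,\dots,U-\frac12$ *thresholds*, and put them in a uniformly random order. The root of the tree is the interval $\{0,\dots,U\}$. An interval with more than one label is split at the earliest threshold inside it. Let $I_t$ be the interval that is split at $t$, and let $I_t^-$ and $I_t^+$ be its left and right parts.

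A label $z$ belongs to $I_t$ exactly when $t$ is the earliest of the thresholds from $t$ to $z$. Thus

$$\Pr[z\in I_t]=\frac1{|z-t|+1/2}.\tag{4}$$

Summing over $t$ shows that the expected depth of any label is at most

$$H=2+2\ln U.$$

The event $I_t=I$ says that $t$ is the earliest threshold inside $I$ and that the thresholds bounding $I$ precede $t$. Conditional on $I_t$, the orders inside $I_t^-$ and inside $I_t^+$ are therefore still uniform.

Both of our rules walk down this tree. At $I_t$ the walk moves left, moves right, or stops, according to a continuous random variable $\theta_t$. These variables are independent of each other and of the tree. The *raw output* $Y(\mu)$ is the threshold at which the walk stops, or the label of the leaf it reaches.

One fair coin, shared by all distributions, then sets $X=\lfloor Y\rfloor$ or $X=\lceil Y\rceil$. Both maps are nondecreasing, and on raw outputs their average is the identity. So the coin does not increase the probabilities in (1) and does not change the expectations in (2). We may verify stability for $Y$.

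Each decision will compare $\theta_t$ with quantities that are continuous at $\mu$. Ties have probability zero, so both rules meet the continuity requirement.

## 4. *The Balanced Case—The Pair Rule*

Let each $\theta_t$ be uniform on $(0,1)$.

**Pair rule.** At $I_t$, put $q_t=\mu(I_t^-)/\mu(I_t)$. Move left if $\theta_t<q_t^2$. Move right if $\theta_t>1-(1-q_t)^2$. Otherwise stop.

The walk never enters an interval of mass zero.

LEMMA 4.1. *Start the walk at an interval $I$ whose thresholds are in uniformly random order. Its expected raw output is the mean of $\mu$ conditioned on $I$. For the walk from the root,*

$$\mathbb E\,G(X(\mu))\le\kappa\sum_yG(y)\mu(y),$$

*where $\kappa=1$ if $G$ is convex and $\kappa=2$ if $G$ is nonnegative and unimodal.*

PROOF. Draw $Z$ and $Z'$ independently from $\mu$ conditioned on $I$. Fix the tree and follow the two samples down it until they are separated. Given that both lie in $I_t$, they both go left with probability $q_t^2$ and both go right with probability $(1-q_t)^2$. These are the transition probabilities of the walk.

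Hence the raw output is distributed as the earliest threshold between $Z$ and $Z'$, or as $Z$ if $Z=Z'$. Given the samples, that threshold is uniform among those between them.

In this representation, both the raw output and the final label lie between $Z$ and $Z'$ and have conditional mean $(Z+Z')/2$. This proves the first claim. A convex $G$ lies below its chord, so its conditional expectation is at most $(G(Z)+G(Z'))/2$. A unimodal $G$ is at most $\max\{G(Z),G(Z')\}\le G(Z)+G(Z')$ between the samples. □

THEOREM 4.2. *The pair rule is $(4,2)$-stable.*

PROOF. Shift mass $\xi$ from $y$ to $y'>y$, and first fix the tree. The walk of $\mu$ reaches $I_t$ with probability $\mu(I_t)^2$. Let $\dot q_t$ be the derivative of $q_t$ with respect to $\xi$ at $\xi=0$, and put

$$\omega_t=\mu(I_t)^2\,|\dot q_t|.$$

The raw outputs for $\mu$ and $\nu$ differ only if the walks reach a common interval $I_t$ and decide differently there. Up to errors $O(\xi^2)$, the decisions at $I_t$ are

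- "left" and "stop" with probability $2q_t|\dot q_t|\xi$;
- "right" and "stop" with probability $2(1-q_t)|\dot q_t|\xi$.

For small $\xi$ they cannot be "left" and "right", because the stopping range has length $2q_t(1-q_t)$, which is bounded away from zero. So the walks part at $t$ with probability at most $2\omega_t\xi+O(\xi^2)$.

Let $s$ be the earliest threshold between $y$ and $y'$. There are three kinds of thresholds.

(i) For $t=s$ we have $\dot q_s=-1/\mu(I_s)$, so $\omega_s=\mu(I_s)$.

(ii) Suppose $I_t$ contains exactly one of $y,y'$. Let $J_t$ be the part of $I_t$ that contains neither. Differentiating the quotient $q_t$ gives $\omega_t=\mu(J_t)$.

(iii) For all other $t$, neither part changes its mass, so $\omega_t=0$.

The intervals $J_t$ in (ii) branch off the two paths from $I_s$ down to $y$ and to $y'$. They are therefore *disjoint subsets of $I_s$*. It follows that $\omega_s\le1$ and $\sum_{t\ne s}\omega_t\le1$, and so

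$$\Pr[\Delta\ne0]\le4\xi+O(\xi^2).$$

Since $q_s$ decreases, walks that part at $s$ have $\Delta>0$. Hence $\Pr[\Delta<0]\le2\xi+O(\xi^2)$. This proves (1).

For (2), let $y'=y+1$. Now $s=y+\frac12$ does not depend on the tree. Fix $t$ and condition only on $I_t$, which determines $q_t$ and $\omega_t$. Let $e_t^-$ and $e_t^+$ be the mean distances from $t$ under $\mu$ conditioned on $I_t^-$ and on $I_t^+$.

If one walk stops at $t$ and the other enters $I_t^\pm$, Lemma 4.1 shows that their raw outputs are at expected distance $e_t^\pm+O(\xi)$. Thus

$$\mathbb E|\Delta|\le2\xi\;\mathbb E\sum_t\omega_te_t+O(\xi^2),\qquad\text{where } e_t=q_te_t^-+(1-q_t)e_t^+ .\tag{5}$$

For $t=s$,

$$\omega_se_s=\sum_{z\in I_s}\mu(z)\,|z-s|.$$

For $t$ of kind (ii), the interval $I_t$ is bounded by $s$. One of its parts lies between $s$ and $t$, so its labels are within $|t-s|$ of $t$. The other part, $J_t$, lies beyond $t$. Hence $e_t$ is at most $|t-s|$ plus the mean distance from $t$ on $J_t$. That sum equals the mean distance from $s$ on $J_t$, so

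$$\omega_te_t\le\sum_{z\in J_t}\mu(z)\,|z-s|.$$

Using again that the $J_t$ are disjoint subsets of $I_s$, and then (4), we obtain

$$\mathbb E\sum_t\omega_te_t\le2\sum_z\mu(z)\,|z-s|\,\Pr[z\in I_s]\le2 .$$

By (5), $\mathbb E|\Delta|\le4\xi+O(\xi^2)$. Lemma 4.1 gives $\mathbb E\Delta=\xi$, so $\mathbb E\Delta^-=(\mathbb E|\Delta|-\xi)/2\le2\xi+O(\xi^2)$. □

## 5. *The General Case—A Monotone Rule*

Without balance, the rule must never lower a label in response to an upward shift. Put

$$\lambda=2\lceil\log_2H\rceil,\qquad\gamma=\frac1{2^\lambda-1}\le\frac1H.$$

Let each $\theta_t\in(0,\frac12)$ have the distribution function $\Phi$ that interpolates linearly between the values $\Phi(j/(2\lambda))=(2^j-1)\gamma$, for $j=0,\dots,\lambda$. On $[0,\frac12]$ this function is convex, and

$$\Phi'\le2\lambda\min\{1,\Phi+\gamma\},\qquad\Phi(\tfrac14)=\frac1{2^{\lambda/2}+1}\le\frac1H.\tag{6}$$

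**Monotone rule.** At $I_t$, put $c_t=\mu(\{z:z<t\})$. Move right if $c_t<\theta_t$. Move left if $1-c_t<\theta_t$. Otherwise stop.

Let $z_0$ be the least label with $\mu(\{z:z\le z_0\})\ge\frac12$. No threshold below $z_0$ sends the walk left, and none above $z_0$ sends it right. The walk thus follows the path to $z_0$ until it stops.

LEMMA 5.1. *For nonnegative unimodal $G$, the monotone rule satisfies $\mathbb E\,G(X(\mu))\le4\sum_yG(y)\mu(y)$.*

PROOF. If $X<t$, the walk failed to move right at some threshold $t'\le t$ on the path to $z_0$. This requires $\theta_{t'}\le c_{t'}\le c_t$. A union bound gives $\Pr[X<t]\le H\,\Phi(c_t)$.

For $c_t\le\frac14$, convexity and (6) now give $\Pr[X<t]\le4c_t$. For larger $c_t$ that inequality is trivial. Likewise $\Pr[X>t]\le4(1-c_t)$. In particular, $X$ lies between the extreme labels of the support of $\mu$.

On that range, $G$ is a nonnegative combination of a constant and functions $\mathbf 1[z<t]$ and $\mathbf 1[z>t]$. The claim follows by linearity. □

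The next lemma bounds the effect of changing one decision. For a threshold $s$, let $\mathcal A_s$ be the event that the walk reaches $I_s$. Let $Y_s^+$ and $Y_s^-$ be the raw outputs of walks started at $I_s^+$ and at $I_s^-$.

LEMMA 5.2. *Fix all $\theta_t$ with $t\ne s$. Over the random tree,*

$$\mathbb E\big[\mathbf 1_{\mathcal A_s}(Y_s^+-s)\big]\le2,\qquad\mathbb E\big[\mathbf 1_{\mathcal A_s}(s-Y_s^-)\big]\le2 .$$

PROOF. The two proofs are mirror images, so we give the first. Let $z_1=\max\{z_0,s+\frac12\}$. On $\mathcal A_s$ we have $z_1\in I_s^+$, and the walk from $I_s^+$ follows the path to $z_1$. By (4),

$$(z_1-s)\Pr[\mathcal A_s]\le1.$$

It remains to bound the overshoot $(Y_s^+-z_1)^+$. Let $w_j=z_1+j-\frac12$, for $j\ge1$, be the thresholds above $z_1$. Let $C$ be the set of indices $j$ for which the decision at $w_j$ is "stop". An overshoot occurs only if $Y_s^+=w_j$ for some $j\in C$, and it is then less than $j$.

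Let $E_k$ be the event that $w_k$ precedes all of $s,w_1,\dots,w_{k-1}$. It has probability $1/(k+1)$, whatever the relative order of those other thresholds.

Suppose that $\mathcal A_s$ holds and $Y_s^+=w_j$. Then $s$ is first and $w_j$ is second among $s,w_1,\dots,w_j$. Moreover, no $E_k$ with $k\in C$ and $k>j$ occurs. Indeed, $s$ precedes all thresholds between $s$ and $z_1$, so $E_k$ would make $I_{w_k}$ an ancestor of $I_s$, and the walk could not have passed it.

The expected overshoot on $\mathcal A_s$ is therefore at most

$$\sum_{j\in C}j\cdot\frac1{j(j+1)}\prod_{k\in C,\;k>j}\Big(1-\frac1{k+1}\Big)=1-\prod_{k\in C}\Big(1-\frac1{k+1}\Big)\le1.\qquad\square$$

THEOREM 5.3. *The monotone rule is $(4\lambda,0)$-stable.*

PROOF. An upward shift lowers each $c_t$ by $0$ or $\xi$. Where the walks first disagree, that of $\nu$ is therefore further to the right. So $\Delta\ge0$ always.

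If $c_t$ is lowered, the decision at $t$ changes only on the events

$$\mathcal R_t=\{c_t-\xi<\theta_t\le c_t\},\qquad\mathcal L_t=\{1-c_t<\theta_t\le1-c_t+\xi\}.$$

The two ranges are reflections of each other about $\frac12$. Their parts in $[0,\frac12]$ have total length $\xi$ and do not extend above $\min\{c_t,1-c_t\}+\xi$. Let $p_t=\Phi(\min\{c_t,1-c_t\})$, the probability of the decision "stop". By (6),

$$\Pr[\mathcal R_t]+\Pr[\mathcal L_t]\le2\lambda\xi\min\{1,p_t+\gamma\}+O(\xi^2).\tag{7}$$

The walk stops at most once, so $\sum_t\Pr[\mathcal A_t]\,p_t\le1$. Also $\sum_t\Pr[\mathcal A_t]\,\gamma\le H\gamma\le1$. Since $\mathcal A_t$ is independent of $\theta_t$, (7) gives $\Pr[\Delta\ne0]\le4\lambda\xi+O(\xi^2)$.

If $y'=y+1$, only $c_s$ changes, where $s=y+\frac12$. Then

$$\Delta=\mathbf 1_{\mathcal A_s}\big(\mathbf 1_{\mathcal R_s}(Y_s^+-s)+\mathbf 1_{\mathcal L_s}(s-Y_s^-)\big).$$

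The variable $\theta_s$ is independent of $(\mathcal A_s,Y_s^+,Y_s^-)$. Lemma 5.2 and (7) give $\mathbb E|\Delta|\le4\lambda\xi+O(\xi^2)$. □

## 6. *The Algorithm*

6.1. STATEMENT OF THE PROCEDURE. Sections 3–5 give factors $\kappa$ and $\alpha$ for which

$$\mathbb E\,P(X)\le\kappa\,\mathrm{Dev}(\mu)+\alpha\,\mathrm{Sep}(\pi).\tag{8}$$

| Deviation | Concave separation | Rule | $\kappa$ | $\alpha$ |
|---|---|---|---|---|
| convex | $\beta$-balanced | pair | 1 | $2+2\beta$ |
| unimodal | $\beta$-balanced | pair | 2 | $2+2\beta$ |
| unimodal | unrestricted | monotone | 4 | $4\lambda$ |

**procedure concave separation**

Step (1). Compute $x^0$ and $\Lambda$ by Lemma 2.1. If this solves the instance, stop.

Step (2). Minimize $\kappa\,\mathrm{Dev}(\mu)+\alpha\,\mathrm{Sep}(\pi)$ over the solutions of (LP) supported on $\Lambda$.

Step (3). Round every $\mu_i$ by the rule in the table, using the same tree, variables $\theta_t$ and coin for all nodes.

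Step (4). Return the cheaper of the rounded labeling and $x^0$.

6.2. GUARANTEE AND RUNNING TIME.

PROOF OF THEOREMS 1.1 AND 1.2. Each rule returns a label between the extreme labels of the support, so the result is feasible. Let $x$ be any feasible labeling. If $P(x)\le P(x^0)$, then (8), Lemma 2.1 and $\kappa\le4$ bound the expected cost by

$$\kappa\,\mathrm{Dev}(x)+\alpha\,\mathrm{Sep}(x)+\epsilon\,\mathrm{OPT}.$$

If $P(x)>P(x^0)$, Step (4) ensures the same bound. Since $\kappa\le\alpha$, the stated ratios follow.

The program in Step (2) has polynomial size, and its constraint coefficients lie in $\{0,\pm1\}$. The algorithm of Tardos [1986] solves such programs in a number of arithmetic operations polynomial in their dimensions.

In Step (3), an interval is split, at a uniformly random threshold, only when some walk enters it. Every such interval contains a label of $\Lambda$. The expected number of splits is thus at most $|\Lambda|H=O(|\Lambda|\log (2U))$, and each takes polynomial time. □

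## 7. *Lower Bounds*

We use the following result of Ene et al. [2013], in the form given by Chekuri and Madan [2017, Theorem 3.4].

THEOREM 7.1. *Let $\Gamma$ be a finite set of $[0,1]$-valued cost functions on a fixed finite label set, containing $\mathbf 1[y\ne z]$. Consider minimizing nonnegatively weighted sums of functions from $\Gamma$. Suppose some instance has integrality gap $\rho$ for the basic linear relaxation. Then, assuming the Unique Games Conjecture, approximation within any constant below $\rho$ is NP-hard.*

Every solution of (LP) gives a solution of the basic relaxation with the same value.

The constructions below use bounds $\ell_i\le x_i\le u_i$ and order constraints $x_i\le x_j$, which the fractional solutions satisfy. For large $M$, these can be replaced by the convex deviation $M\operatorname{dist}(x_i,[\ell_i,u_i])$ and the linear separation $M(x_i-x_j)^+$ without affecting our estimates. All functions are then finite and can be scaled into $[0,1]$.

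Both classes in Theorem 1.3 contain the Potts function and are closed under nonnegative sums. It therefore remains to construct the gaps.

7.1. DEPENDENCE ON THE BALANCE.

PROOF OF THEOREM 1.3(a). Fix integers $w\ge1+\beta$ and $p\ge2$. Put $N=pw+2$ and $\eta=1/(pN)$. The nodes are the sets $S$ of $N-1$ labels, with bounds $\min S\le x_S\le\max S$ and no other deviation cost.

Join $S$ to $S'$ whenever $S'$ arises from $S$ by replacing one element with a larger one. Give this edge $e$ the cost

$$c_e(x)=\mathbf 1[x_{S'}>x_S]+\beta\,\mathbf 1[x_{S'}<x_S].$$

If each node $S$ receives the uniform distribution on $S$, every edge has fractional cost $1/(N-1)$.

By the minimax theorem, there are nonnegative edge weights $a_e$ of sum 1, and a random feasible labeling $f$, such that

$$v:=\min_x\sum_ea_ec_e(x)=\max_e\mathbb E\,c_e(f).$$

The instance with these weights has gap at least $(N-1)v$. We bound $v$ from below.

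Color each set $T=\{t_1<\dots<t_N\}$ of labels by the vector

$$\Big(\big\lfloor\Pr[f_{T\setminus\{t_k\}}\le t_k]/\eta\big\rfloor\Big)_{k=1}^N.$$

The number of colors does not depend on $U$. For large $U$, Ramsey's theorem supplies labels $h_1<\dots<h_{2N+1}$ all of whose $N$-subsets have the same color. Let $T=\{h_2,h_4,\dots,h_{2N}\}$ and $S_k=T\setminus\{h_{2k}\}$. Comparing the $k$th coordinates of the colors of $S_k\cup\{h_{2k-1}\}$ and $S_k\cup\{h_{2k+1}\}$ gives

$$\Pr[h_{2k-1}<f_{S_k}\le h_{2k+1}]\le\eta.$$

If $f_{S_1}=\dots=f_{S_N}$, the common value lies in one of these $N$ ranges. So this event has probability at most $N\eta=1/p$.

Divide $\{2,\dots,N-1\}$ into $p$ consecutive blocks of size $w$, and choose $k_i$ uniformly in block $i$, independently of $f$. Then $S_N,S_{k_p},\dots,S_{k_1},S_1$ is a path of $p+1$ edges, each of which replaces an element with a larger one. Its expected cost is at most $(p+1)v$.

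Now fix an outcome of $f$ that is not constant on $S_1,\dots,S_N$. If $f_{S_1}\ne f_{S_N}$, every such path costs at least $1\ge(1+\beta)/w$. Otherwise some other $S_k$ has a label different from that of the two ends. The path visits it with probability $1/w$, and then contains both a rise and a fall, at cost at least $1+\beta$. Hence

$$(p+1)v\ge\Big(1-\frac1p\Big)\frac{1+\beta}{w},\qquad\text{so}\qquad (N-1)v\ge\frac{p-1}{p+1}(1+\beta).$$

Taking $p$ large completes the proof. □

For $\beta=1$, this shows that the Kleinberg–Tardos ratio 2 for the Potts model remains optimal under the conjecture when the deviation functions are convex.

7.2. DEPENDENCE ON THE RANGE.

PROOF OF THEOREM 1.3(b). Let $R$ be a large power of 2, and put

$$L_r=2^{R+r}\quad(0\le r\le R),\qquad K=2^{3R},\qquad W=2^{4K}.$$

We construct a gap $\Omega(R)$ with labels at most $4W$. Since $\log_2\log_2(4W)\le3R+3$, and unused labels do no harm, this suffices.

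*The instance.* There is a node $(r,b,s)$ for all integers $0\le r\le R$, $0\le b\le3W$ and $0\le s\le3K$. Its distribution is uniform on

$$\{\,b+2^{s+i}:0\le i<L_r\,\},$$

and its bounds are the least and greatest of these labels. Impose $x_u\le x_v$ whenever the distribution of $v$ stochastically dominates that of $u$. For $r<R$, $W\le b<2W$ and $s<3K$, join $(r,b,s)$ to $(r,b,s+1)$ by a Potts edge of weight $L_r/(RWK)$.

Along a Potts edge, couple the distributions by moving the lowest atom to the top. This moves mass $1/L_r$ and respects the order constraint. On the other ordered pairs use the quantile coupling. The fractional cost is 3.

Fix a labeling $x$ that satisfies the bounds and the order constraints. For $0\le\tau\le3K$ define

$$\sigma_r(b,\tau)=\min\{s:x(r,b,s)\ge b+2^\tau\},\qquad\phi_r(b,\tau)=\frac{\tau-\sigma_r(b,\tau)}{L_r}.$$

The bounds give $\tau-L_r<\sigma_r(b,\tau)\le\tau$, so $0\le\phi_r<1$. Also, $\sigma_r$ is nondecreasing in $\tau$.

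*Comparing consecutive values of $r$.* Let $r<R$, $K\le\tau<2K$, $0\le b\le2W$ and $h\in\{2^{\tau-2},2^{\tau-1}\}$. We claim that

$$\phi_{r+1}(b+h,\tau-1)\ge\phi_r(b,\tau)-1/L_r.\tag{9}$$

Put $s=\sigma_r(b,\tau)$ and $s'=2s-\tau+1$, so that $0\le s'\le3K$. For every $i\ge0$ we have $h+2^{s'+2i}\ge2^{s+i}$. Indeed, if $s+i\le\tau-2$ the term $h$ suffices, and otherwise $s'+2i\ge s+i$.

Matching atom $i$ of $(r,b,s)$ with atoms $2i$ and $2i+1$ of $(r+1,b+h,s')$ shows that the latter node dominates. Therefore

$$x(r+1,b+h,s')\ge b+2^\tau\ge b+h+2^{\tau-1}.$$

So $\sigma_{r+1}(b+h,\tau-1)\le s'$, which is (9).

*Averaging.* Choose integers $b\in[W,2W)$ and $\tau\in[K,2K)$ independently and uniformly, and write $\zeta=2^{-R}$. Each of the following operations changes the distribution of $(b,\tau)$ by at most $\zeta$ in total variation:

- adding to $b$ an integer that depends only on $\tau$ and has absolute value at most $2^{2K}$;
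- adding to $\tau$ a fixed integer of absolute value at most $L_R$.

Put $D_r=\mathbb E\,\phi_{r+1}(b,\tau)-\mathbb E\,\phi_r(b,\tau)$, so that $\sum_{r<R}D_r\le1$. A random variable $Z\ge-\zeta$ satisfies $\mathbb E|Z|\le\mathbb EZ+2\zeta$. Hence (9) gives, for either choice of $h$,

$$\mathbb E\,\big|\phi_{r+1}(b+h,\tau-1)-\phi_r(b,\tau)\big|\le D_r+O(\zeta).$$

With $g=2^{\tau-2}$, apply this estimate to the three consecutive pairs in the sequence

$$\phi_{r+1}(b,\tau-1),\quad\phi_r(b-g,\tau),\quad\phi_{r+1}(b+g,\tau-1),\quad\phi_r(b,\tau).$$

For $\psi_r(b,\tau)=\phi_r(b,\tau)-\phi_{r+1}(b,\tau-1)$, we obtain

$$\mathbb E\,|\psi_r(b,\tau)|\le3D_r+O(\zeta).\tag{10}$$

*Counting cut edges.* Let $\eta=32/R$ and $k_r=\eta L_r$, which is an integer. Suppose that $\sigma_r(b,\tau+k_r)=\sigma_r(b,\tau)$. When $\tau$ increases by $k_r$, the value $\phi_r(b,\tau)$ then grows by exactly $\eta$. The value $\phi_{r+1}(b,\tau-1)$ grows by at most $k_r/L_{r+1}=\eta/2$. So $\psi_r$ grows by at least $\eta/2$.

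By (10) and Markov's inequality, this happens with probability at most $(12D_r+O(\zeta))/\eta$. Now choose $r<R$ uniformly as well. For large $R$ the probability is at most

$$\frac{12}{\eta R}+O(R\zeta)=\frac38+O(R\zeta)\le\frac12.$$

On the complementary event, the node $(r,b,\sigma_r(b,\tau))$ has a label in $[b+2^\tau,\,b+2^{\tau+k_r})$. For fixed $r$ and $b$, a given label lies in this range for at most $k_r$ values of $\tau$. Let $Q(r,b)$ be the number of distinct labels on the path $(r,b,\cdot)$. It follows that $\mathbb E[Q(r,b)\,k_r/K]\ge\frac12$.

At least $Q(r,b)-1$ edges of that path are cut. The cost of $x$ is therefore at least

$$\mathbb E\Big[\big(Q(r,b)-1\big)\frac{L_r}{K}\Big]\ge\frac1{2\eta}-\zeta=\frac R{64}-\zeta.$$

Since the fractional cost is 3, the gap is $\Omega(R)$. □

## 8. *Conclusions*

With convex or unimodal deviation, every mixture of symmetric concave separation functions can be approximated within $4+\epsilon$, in time polynomial in the size of the graph, $1/\epsilon$ and $\log U$. Asymmetry has a definite price. Under the Unique Games Conjecture, the best ratio is $\Theta(\beta)$ in terms of the balance alone and $\Theta(\log\log U)$ in terms of the range alone.

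We have not determined the best constant for symmetric instances; our bounds are 2 and 4. Nor have we determined the ratio as a joint function of $\beta$ and $U$. Finally, the procedure solves a linear program and is far slower than Hochbaum's algorithm for linear separation. It remains open whether a constant ratio for all symmetric concave separation functions can be reached with polylogarithmically many minimum cuts on graphs of the original size.
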